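# A path-following decomposition algorithm with a scenario-free fourth-root iteration bound for stochastic quadratically constrained convex quadratic programming in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two-stage stochastic quadratically constrained convex quadratic programs in a Hilbert space with $m_1$ first-stage constraints, $m_2$ second-stage constraints and $K$ scenarios. The decomposition method of Oulha and Alzalg takes $\mathcal O(\sqrt{m_1+Km_2}\,\ln(\mu_0/\epsilon))$ Newton iterations. We give a regularized method that takes $\mathcal O(\sqrt{m_1}+(m_2\kappa)^{1/4})$ iterations, up to logarithmic factors, with a condition number $\kappa\le (GRD/\epsilon)^2$. Here $G$, $R$ and $D$ are given bounds on the technology operators, the distance to a solution, and the root mean square of the optimal multipliers. Neither $K$ nor the dimension appears. At the sampling accuracy $\epsilon=GRD/\sqrt K$, the term $(Km_2)^{1/2}$ becomes $(Km_2)^{1/4}$. The rate $\epsilon^{-1/2}$ also improves on the rate $\epsilon^{-2/3}$ that ball acceleration gives for simple recourse. We assume strict first-stage feasibility, strong duality, a well-centered start, and nondegenerate second-stage barrier problems that are solved exactly. The second-stage constraints are met to within $\epsilon/D$ in root mean square. If the recourse functions are $D$-Lipschitz, the output is $\epsilon$-optimal for the unrelaxed problem.

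**Keywords:** Interior-point methods, Stochastic programming, Quadratic programming, Proximal method of multipliers, Programming in abstract spaces

**AMS Subject classification:** 90C15, 90C20, 90C48, 90C51, 90C60

## 1. Introduction

Our aim is to remove the number of scenarios from the iteration bound of barrier decomposition for two-stage stochastic quadratically constrained convex quadratic programming (SQCCQP) in a Hilbert space, without bringing in the dimension.

For deterministic problems, the self-concordance theory of Nesterov and Nemirovskii [14] bounds the number of Newton iterations by the square root of the number of constraints, times a logarithm. Renegar [17] and Faybusovich and Moore [5] carried this theory to infinite dimensions. Weighted barriers for linear and semidefinite programs [9, 20] replace the number of constraints by the dimension. In our setting, the dimension through which the two stages interact can be as large as $Km_2$.

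For stochastic problems, Zhao [25] introduced logarithmic-barrier decomposition. It was extended to quadratic programs by Cho [4] and by Mehrotra and Özevin [10], and to Hilbert spaces by Alzalg [1]. For SQCCQP, Oulha and Alzalg [15] give $\mathcal O(\sqrt{m_1+Km_2}\,\ln(\mu_0/\epsilon))$ Newton iterations with short steps and $\mathcal O((m_1+Km_2)\ln(\mu_0/\epsilon))$ with long steps. Each iteration solves one barrier problem per scenario and one first-stage linear system.

The known bounds that avoid both $K$ and the dimension depend on the scale of the data. First-order smoothing has rate $\epsilon^{-1}$ [12]; see [24] for two-stage problems. When the recourse has a quasi-self-concordant smoothing, as simple recourse does, the ball acceleration of Carmon et al. [3] needs about $\epsilon^{-2/3}$ linear systems. This is the best earlier exponent of this kind known to us. Hamad and Hinder [6] recently obtained $\epsilon^{-2/3}$ for a barrier method on smooth convex programs, with a constant that depends on the number of constraints.

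We prove (Theorem 2) that

$$\mathcal O\big(N\ln(2N)\ln(6\mu_0/\epsilon)\big),\qquad N=\sqrt{m_1}+3(m_2\kappa)^{1/4},$$

Newton iterations of the same type as in [15] suffice. The condition number $\kappa\le(GRD/\epsilon)^2$ is defined in (4). Up to logarithmic factors, this improves earlier work in three ways.

(i) At the sampling accuracy $\epsilon=GRD/\sqrt K$, the term $(Km_2)^{1/2}$ of [15] becomes $(Km_2)^{1/4}$.

(ii) The rate free of $K$ and the dimension improves from $\epsilon^{-2/3}$ to $\epsilon^{-1/2}$. It is $\epsilon^{-1/4}$ when the first-stage cost is strongly convex.

(iii) If, in addition to strong convexity, the second-stage constraints are linear and linearly independent, the bound is logarithmic in $1/\epsilon$ and still free of $K$.

These results require Assumptions 1 and 2, a well-centered starting point, and the bounds (3) as input. Accuracy is measured by an exact penalty (Definition 1). The new bound is not smaller than that of [15] on every instance: $(m_2\kappa)^{1/4}<(Km_2)^{1/2}$ exactly when $\kappa<K^2m_2$. This range includes every $\epsilon>GRD/(K\sqrt{m_2})$.

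Several ingredients are known. The outer iteration is Rockafellar's proximal method of multipliers [18]. It was combined with a barrier by Pougkakiotis and Gondzio [16], and Laude [8] studies it with inner Newton steps. Anchored proximal iterations with extrapolation appear in recent high-order methods for monotone problems [7, 22, 23], whose bounds count oracle calls. Our contribution is the way these ingredients interact. The two proximal terms make the expected recourse self-concordant with a parameter free of $K$. One telescoping estimate then controls both the extrapolation error and the motion in the barrier metric. Balancing these two facts gives the fourth root.

Section 2 fixes notation and Section 3 states the problem and the assumptions. Section 4 differentiates the regularized recourse function, and Section 5 proves self-concordance. The algorithm is in Section 6 and its analysis in Section 7. Section 8 gives two examples and Section 9 concludes. Appendix A recalls standard facts and constructs a starting point.

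## 2. Notations

For a bounded self-adjoint operator $\mathscr A\succeq0$ on a real Hilbert space, we write $\|\xi\|_{\mathscr A}^2\triangleq\langle\mathscr A\xi,\xi\rangle$. We call $\mathscr A$ *coercive* if $\mathscr A\succeq cI$ for some $c>0$. The $i$th Fréchet derivative of $f$ at $x$, evaluated on $(\xi,\dots,\xi)$, is $\mathcal D^if(x)[\xi]$. Inequalities, inverses and positive parts $(\cdot)_+$ of vectors are taken entrywise.

A convex $C^3$ function $f$ on an open convex set is *strongly $\alpha$-self-concordant* if it tends to infinity at the boundary and

$$|\mathcal D^3f(x)[\xi]|\le2\alpha^{-1/2}\big(\mathcal D^2f(x)[\xi]\big)^{3/2}.$$

If its Hessian is coercive, its *Newton decrement* and *damped Newton step* are

$$\delta(x;f)\triangleq\alpha^{-1/2}\|\nabla f(x)\|_{\nabla^2f(x)^{-1}},\qquad x^+\triangleq x-\frac{\nabla^2f(x)^{-1}\nabla f(x)}{1+\delta(x;f)}.$$

The scenarios have probabilities $\pi_1,\dots,\pi_K>0$. Families $\lambda=(\lambda^{(1)},\dots,\lambda^{(K)})$ of vectors in $\mathbb R^{m_2}$ carry the inner product

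$$\langle\lambda,\lambda'\rangle\triangleq\sum_{k=1}^K\pi_k\,\lambda^{(k)\mathsf T}\lambda'^{(k)}.$$

Their norms, gradients and adjoints always refer to this inner product. Pairs $z=(x,\lambda)$ carry the product norm. All constants hidden in $\mathcal O(\cdot)$ are absolute.

## 3. Problem formulation and assumptions

Let $\mathbf G,\mathbf G^{(1)},\dots,\mathbf G^{(K)}$ be closed subspaces of a real Hilbert space. After orthogonal projection, we regard all data as given on these subspaces. Let $p_0,\dots,p_{m_1}$ be convex quadratic functions on $\mathbf G$ with bounded Hessians $\mathscr P_i$. On $\mathbf G^{(k)}$ let

$$q_j^{(k)}(y)\triangleq\tfrac12\langle\mathscr Q_j^{(k)}y,y\rangle+\langle w_j^{(k)},y\rangle-h_j^{(k)},\qquad j=0,\dots,m_2,$$

with bounded self-adjoint $\mathscr Q_j^{(k)}\succeq0$. Put $q^{(k)}\triangleq(q_1^{(k)},\dots,q_{m_2}^{(k)})$ and $\mathcal T^{(k)}x\triangleq(\langle t_j^{(k)},x\rangle)_{j=1}^{m_2}$, where $t_j^{(k)}\in\mathbf G$. The SQCCQP problem is

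$$\min_{x\in X}\ \eta(x)\triangleq p_0(x)+\sum_{k=1}^K\pi_k\rho^{(k)}(\mathcal T^{(k)}x),\qquad X\triangleq\{x\in\mathbf G:p_i(x)\le0,\ 1\le i\le m_1\},\tag{1}$$

where

$$\rho^{(k)}(u)\triangleq\inf\{q_0^{(k)}(y):\ q^{(k)}(y)+u\le0,\ y\in\mathbf G^{(k)}\}.\tag{2}$$

We take $m_1,m_2\ge1$; if there is no first-stage constraint, we add $-1\le0$. Let $\mathcal F_1\triangleq\{x:p_i(x)<0,\ 1\le i\le m_1\}$.

For $y=(y^{(k)})_k$, write $q(y)\triangleq(q^{(k)}(y^{(k)}))_k$ and $q_0(y)\triangleq\sum_k\pi_kq_0^{(k)}(y^{(k)})$. Write $\mathcal Tx\triangleq(\mathcal T^{(k)}x)_k$, with adjoint $\mathcal T^\dagger$. For $\lambda\ge0$, define

$$\mathcal L(x,y,\lambda)\triangleq p_0(x)+q_0(y)+\langle\lambda,q(y)+\mathcal Tx\rangle,\qquad\mathcal L(x,\lambda)\triangleq\inf_y\mathcal L(x,y,\lambda).$$

Weak duality says that $\mathcal L(x,\lambda)\le\eta(x)$. We also use the convex functions

$$g^{(k)}(\lambda^{(k)})\triangleq-\inf_{y\in\mathbf G^{(k)}}\big\{q_0^{(k)}(y)+\lambda^{(k)\mathsf T}q^{(k)}(y)\big\}\in(-\infty,+\infty],\qquad\lambda^{(k)}\ge0.$$

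**Assumption 1.** *For each $k$, the operator $\sum_{j=0}^{m_2}\mathscr Q_j^{(k)}+\sum_{j=1}^{m_2}w_j^{(k)}\otimes w_j^{(k)}$ is coercive on $\mathbf G^{(k)}$, and $g^{(k)}$ is finite at some strictly positive vector.*

**Assumption 2.** *The set $\mathcal F_1$ is nonempty, Problem (1) has a solution $x^*$ with finite value $\eta^*$, and there is $\lambda^*\ge0$ with $\mathcal L(x,\lambda^*)\ge\eta^*$ for all $x\in X$.*

Assumption 1 expresses invertibility of the second-stage Newton operator and strict dual feasibility. Assumption 2 is strict first-stage feasibility together with strong duality and attainment. The analysis in [15] relies on these properties too.

The algorithm receives a reference point $\bar x\in\mathbf G$ and numbers $G,R,D>0$ and $\sigma_1,\sigma_2\ge0$ such that, for all $k$,

$$\|\mathcal T^{(k)}\|\le G,\quad\|x^*-\bar x\|\le R,\quad\|\lambda^*\|\le D,\quad\mathscr P_0\succeq\sigma_1I,\quad g^{(k)}-\tfrac{\sigma_2}2\|\cdot\|^2\text{ is convex}.\tag{3}$$

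The choice $\sigma_1=\sigma_2=0$ is always valid. For an accuracy $\epsilon>0$, put

$$\kappa\triangleq\frac{G^2}{(\sigma_1+\epsilon/R^2)(\sigma_2+\epsilon/D^2)}\le\Big(\frac{GRD}\epsilon\Big)^2.\tag{4}$$

**Definition 1.** A point $x\in\mathcal F_1$ is an *$\epsilon$-solution* if there is $y$ with

$$p_0(x)+q_0(y)+2D\,\|(q(y)+\mathcal Tx)_+\|\le\eta^*+\epsilon.\tag{5}$$

**Remark 1.** Since $\mathcal L(x,y,\lambda^*)\ge\eta^*$, inequality (5) implies

$$p_0(x)+q_0(y)\le\eta^*+\epsilon,\qquad\|(q(y)+\mathcal Tx)_+\|\le\epsilon/D.$$

Suppose that each $\rho^{(k)}$ is finite and $L_k$-Lipschitz, with $\sum_k\pi_kL_k^2\le D^2$. Then $\|\lambda^*\|\le D$ is automatic, because $\rho^{(k)}(u)\ge\lambda^{*(k)\mathsf T}u-g^{(k)}(\lambda^{*(k)})$ for all $u$. Also, $y^{(k)}$ is feasible in (2) for $u=\mathcal T^{(k)}x-(q^{(k)}(y^{(k)})+\mathcal T^{(k)}x)_+$. The Cauchy–Schwarz inequality then shows that $\eta(x)$ is at most the left side of (5). In this case every $\epsilon$-solution satisfies $\eta(x)\le\eta^*+\epsilon$.

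Substitute $\bar x+Rx$ for $x$ and multiply the second-stage constraints by $D$. This replaces $(G,\sigma_1,\sigma_2)$ by $(GRD,R^2\sigma_1,D^2\sigma_2)$ and changes neither $\kappa$ nor Definition 1. In the algorithm and its analysis we therefore take

$$\bar x=0,\qquad R=D=1.$$

## 4. Derivatives of the regularized recourse function

Given $\mu_0\ge\epsilon$, define

$$N\triangleq\sqrt{m_1}+3(m_2\kappa)^{1/4},\qquad\gamma\triangleq\frac1{20N},\qquad\mu_n\triangleq\frac{\mu_0}{(1+\gamma)^n},\qquad\tau_n\triangleq\frac1{\mu_n},\tag{6}$$

and $a_n\triangleq1+\tau_n\sigma_1$, $b_n\triangleq1+\tau_n\sigma_2$. Outer iteration $n\ge1$ starts from a pair $z_{n-1}=(x_{n-1},\lambda_{n-1})$. Its second-stage barrier problems are

$$\rho_n^{(k)}(u)\triangleq\min_{y,\,e}\left\{\tau_nq_0^{(k)}(y)-\frac1{m_2}\sum_{j=1}^{m_2}\ln s_j+\frac{\|\tau_ne+Nb_n\lambda_{n-1}^{(k)}\|^2}{2(1+Nb_n)}\right\},\qquad s\triangleq e-u-q^{(k)}(y)>0.\tag{7}$$

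They differ from those of [15] by the variable $e\in\mathbb R^{m_2}$ and its quadratic cost. On $\mathcal F_1$ put

$$\phi\triangleq-\sum_{i=1}^{m_1}\ln(-p_i),\qquad f_n\triangleq\tau_np_0+\frac\phi{m_1},\qquad\mathcal R_n(x)\triangleq\sum_{k=1}^K\pi_k\rho_n^{(k)}(\mathcal T^{(k)}x).$$

The first-stage objective is

$$\eta_n(x)\triangleq f_n(x)+\mathcal R_n(x)+\frac12\|x\|^2+\frac{Na_n}2\|x-x_{n-1}\|^2.\tag{8}$$

For $n=0$ we use (7) and (8), and (9) and (10) below, with $N$ replaced by $0$.

**Lemma 1.** *Problem (7) has a unique solution $(y,e)$, which depends smoothly on $u\in\mathbb R^{m_2}$. Put $\lambda\triangleq(\tau_nm_2)^{-1}s^{-1}$. Then $\nabla\rho_n^{(k)}(u)=\tau_n\lambda$, the point $y$ minimizes $q_0^{(k)}+\lambda^{\mathsf T}q^{(k)}$, and*

$$-\tau_n\big(q^{(k)}(y)+u\big)-\frac{\lambda^{-1}}{m_2}+\lambda+Nb_n\big(\lambda-\lambda_{n-1}^{(k)}\big)=0.\tag{9}$$

*Moreover, for all $u'\in\mathbb R^{m_2}$,*

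$$0\le\mathcal D^2\rho_n^{(k)}(u)[u']\le\frac{\tau_n^2\|u'\|^2}{1+Nb_n},\qquad|\mathcal D^3\rho_n^{(k)}(u)[u']|\le2\sqrt{m_2}\,\big(\mathcal D^2\rho_n^{(k)}(u)[u']\big)^{3/2}.\tag{10}$$

*Proof.* Drop $n$ and $k$, and let $J(u,y,e)$ be the expression minimized in (7). By Lemma 7(i), $J$ is strongly $(1/m_2)$-self-concordant. Its second derivative in the direction $(0,y',e')$ is

$$\tau\|y'\|^2_{\mathscr Q_0}+\frac1{m_2}\sum_j\left(\frac{\|y'\|^2_{\mathscr Q_j}}{s_j}+\frac{(e_j'-\langle\mathscr Q_jy+w_j,y'\rangle)^2}{s_j^2}\right)+\frac{\tau^2\|e'\|^2}{1+Nb}.$$

This dominates positive multiples of $\|e'\|^2$ and of each $\|y'\|^2_{\mathscr Q_j}$. Since $|\langle\mathscr Q_jy,y'\rangle|\le\|y\|_{\mathscr Q_j}\|y'\|_{\mathscr Q_j}$, it also dominates a positive multiple of each $\langle w_j,y'\rangle^2$. By Assumption 1, it is coercive.

Choose $\bar\lambda>0$ with $g(\bar\lambda)<\infty$. The bound $-m_2^{-1}\ln s_j\ge-\tau\bar\lambda_js_j+\text{const}$ shows that $J(u,\cdot,\cdot)$ is bounded below by a strongly convex quadratic function of $e$. By Lemma 7(iv), the minimum is attained. It is unique by strict convexity and smooth in $u$ by the implicit function theorem.

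Differentiating $J$ in $u$ gives $\nabla\rho=\tau\lambda$. Stationarity in $y$ gives $\nabla q_0(y)+\sum_j\lambda_j\nabla q_j(y)=0$. Stationarity in $e$ gives $\tau e=\lambda+Nb(\lambda-\lambda_{n-1})$. Substituting $e=s+u+q(y)$ yields (9).

Finally, let $\Xi(u)=(u,y(u),e(u))$, and let $\Xi',\Xi''$ be its derivatives along $u'$. Differentiating the stationarity conditions shows that $\Xi'$ is $\nabla^2J$-orthogonal to every vector $(0,y',e')$. The vector $\Xi''$ has this form. Hence

$$\mathcal D^2\rho[u']=\mathcal D^2J[\Xi'],\qquad\mathcal D^3\rho[u']=\mathcal D^3J[\Xi'],$$

which proves the third-derivative bound. The same orthogonality gives

$$0\le\mathcal D^2J[\Xi']\le\mathcal D^2J[(u',0,u')]=\frac{\tau^2\|u'\|^2}{1+Nb}.\qquad\square$$

The proof shows that $\nabla^2\rho_n^{(k)}$ is the Schur complement of $\nabla^2J$ onto $u$. Thus solving (7) once per scenario yields both $\nabla\eta_n(x)$ and $\nabla^2\eta_n(x)$.

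## 5. Self-concordance analysis

In this section $n\ge1$ and $\mu_n\ge\epsilon/7$. This holds at every outer iteration of the algorithm. Abbreviate $W(\xi)\triangleq Na_n\|\xi\|^2$.

### 5.1. The expected recourse function

Summing self-concordant functions with weights $\pi_k$ normally costs a factor $\min_k\pi_k$ in the parameter. The Hessian bound in (10) avoids this loss. It turns the third-derivative bound into one that is linear in the Hessian, and such a bound survives averaging. Inequalities of this type, and their combination with strong convexity, are due to Bach [2] and to Sun and Tran-Dinh [21].

**Lemma 2.** *For all $x,\xi\in\mathbf G$,*

$$\mathcal D^2\mathcal R_n(x)[\xi]\le N^2W(\xi),\qquad|\mathcal D^3\mathcal R_n(x)[\xi]|\le2N\sqrt{W(\xi)}\ \mathcal D^2\mathcal R_n(x)[\xi].$$

*Proof.* Since $\mu_n\ge\epsilon/7$,

$$\frac{m_2\tau_n^2G^2}{a_nb_n}=\frac{m_2G^2}{(\sigma_1+\mu_n)(\sigma_2+\mu_n)}\le49m_2\kappa\le N^4.$$

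Let $H_k\triangleq\mathcal D^2\rho_n^{(k)}(\mathcal T^{(k)}x)[\mathcal T^{(k)}\xi]$. By (10),

$$m_2H_k\le\frac{m_2\tau_n^2G^2\|\xi\|^2}{Nb_n}\le N^2W(\xi).$$

Now use $\mathcal D^2\mathcal R_n[\xi]=\sum_k\pi_kH_k$ and $|\mathcal D^3\mathcal R_n[\xi]|\le2\sum_k\pi_k\sqrt{m_2H_k}\,H_k$. $\square$

### 5.2. A self-concordant family

We will show that, on average over $n$, the new iterate is very close to $2x_{n-1}-x_{n-2}$, where $x_{-1}\triangleq x_0$. This extrapolated point may lie outside $\mathcal F_1$, so we cannot start Newton's method there. We use it as the center of a penalty. Define the nonnegative functions

$$\mathcal B_n(x)\triangleq f_n(x)-f_n(x_{n-1})-\langle\nabla f_n(x_{n-1}),x-x_{n-1}\rangle,\qquad\mathcal U_n(x)\triangleq\frac{Na_n}2\|x-2x_{n-1}+x_{n-2}\|^2.$$

For $0<\theta\le1$, put

$$\chi_{n,\theta}\triangleq\theta\eta_n+(1-\theta)\big(\mathcal B_n+\omega(\theta)\,\mathcal U_n\big),\qquad\omega(\theta)\triangleq\min\{1,N\sqrt\theta\}.\tag{11}$$

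**Theorem 1.** *Let Assumption 1 and (3) hold, and let $n\ge1$ and $\mu_n\ge\epsilon/7$. Then every $\chi_{n,\theta}$, and in particular $\eta_n=\chi_{n,1}$, is strongly convex and strongly $N^{-2}$-self-concordant on $\mathcal F_1$.*

*Proof.* Write $\chi=\chi_{n,\theta}$ and $\omega=\omega(\theta)$, and suppress $x$ and $\xi$. The function $\chi$ is the sum of $\phi/m_1$, $\theta\mathcal R_n$, and a convex quadratic whose second derivative is at least $\omega W$. So $\chi$ is strongly convex and tends to infinity at the boundary. Moreover,

$$\mathcal D^2\chi\ge A_1+A_2,\qquad A_1\triangleq\mathcal D^2\phi/m_1,\qquad A_2\triangleq\omega W+\theta\,\mathcal D^2\mathcal R_n.$$

By Lemma 7(i), $|\mathcal D^3\phi|/m_1\le2\sqrt{m_1}A_1^{3/2}\le2NA_1^{3/2}$.

If $\omega=1$, Lemma 2 gives $\theta|\mathcal D^3\mathcal R_n|\le2N\sqrt W\,\theta\,\mathcal D^2\mathcal R_n\le2NA_2^{3/2}$.

If $\omega<1$, then $\theta N^2=\omega^2$, and the two bounds of Lemma 2 give

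$$\theta|\mathcal D^3\mathcal R_n|\le2N\omega^2W^{3/2}\le2N(\omega W)^{3/2}\le2NA_2^{3/2}.$$

In both cases $|\mathcal D^3\chi|\le2N(A_1^{3/2}+A_2^{3/2})\le2N(\mathcal D^2\chi)^{3/2}$. $\square$

## 6. The proposed algorithm

In the algorithm, decrements and damped Newton steps use $\alpha=N^{-2}$. We also use the proximity measure

$$\Delta_n(x)\triangleq\|\nabla\eta_n(x)\|_{(\nabla^2f_n(x)+I)^{-1}}.$$

As in [15], the method starts near its path: we require $\Delta_0(x_0)\le\gamma$. Lemma 8 gives such a point, determined by the first-stage constraints alone, with a value of $\mu_0$ that does not involve $K$.

> **Algorithm 1: Regularized path-following decomposition**
>
> **Input:** $\epsilon>0$, $\mu_0\ge\epsilon$, and $x_0\in\mathcal F_1$ with $\Delta_0(x_0)\le\gamma$.
>
> **Initialize:** Set $n=0$ and $\ell=\lceil4\log_2N\rceil$. Obtain $(y_0,\lambda_0)$ from (7) at $u=\mathcal T^{(k)}x_0$, $1\le k\le K$. Set $z_{-1}=z_0=(x_0,\lambda_0)$.
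>
> **While** $\mu_n>\epsilon/6$:
>
> 1. Increase $n$ by one and set $x=x_{n-1}$.
> 2. For $\theta=2^{-\ell},2^{-\ell+1},\dots,1$, take damped Newton steps on $\chi_{n,\theta}$ until $\delta(x;\chi_{n,\theta})\le1/4$.
> 3. Take damped Newton steps on $\eta_n$ until $\delta(x;\eta_n)\le1/(40N^2)$.
> 4. Set $x_n=x$, and obtain $(y_n,\lambda_n)$ from (7) at $u=\mathcal T^{(k)}x_n$, $1\le k\le K$.
>
> **Output:** $x_n$.

One *Newton iteration* solves the $K$ independent problems (7) exactly and then solves one linear system on $\mathbf G$.

**Lemma 3.** *Every inner loop terminates, and $x_n\in\mathcal F_1$ and $\Delta_n(x_n)\le\gamma$ for every $n$.*

*Proof.* Termination and feasibility follow from Theorem 1 and Lemma 7(iii). For $n\ge1$, let $\mathscr M\triangleq\nabla^2f_n(x_n)+I\succeq a_nI$. By Lemma 2,

$$\nabla^2\eta_n(x_n)\preceq\mathscr M+(N+N^3)a_nI\preceq3N^3\mathscr M.$$

Hence $\Delta_n(x_n)\le\sqrt{3N}\,\delta(x_n;\eta_n)\le\gamma$. $\square$

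## 7. Complexity analysis

Write $z_n=(x_n,\lambda_n)$, $v_n\triangleq z_n-z_{n-1}$, $\xi_n\triangleq x_n-x_{n-1}$ and $r_n\triangleq\nabla\eta_n(x_n)$. Note that $v_0=0$. Define

$$\Phi(x,\lambda)\triangleq\frac{\phi(x)}{m_1}-\sum_{k,j}\frac{\pi_k}{m_2}\ln\lambda_j^{(k)},\qquad F_n\triangleq\big(\nabla p_0(x_n)+\mathcal T^\dagger\lambda_n,\ -q(y_n)-\mathcal Tx_n\big),$$

and $S_n(\xi,\zeta)\triangleq(a_n\xi,b_n\zeta)$. By (8) and Lemma 1, for all $n\ge0$,

$$\tau_nF_n+\nabla\Phi(z_n)+z_n+NS_nv_n=(r_n,0).\tag{12}$$

Put $V_n\triangleq\|v_n\|^2_{S_n}$. For $v=(\xi,\zeta)$, put

$$[v]_n^2\triangleq\|v\|^2+\tau_n\|\xi\|^2_{\mathscr P_0}+\tau_n\sigma_2\|\zeta\|^2\ \ge\ \|v\|^2_{S_n}.$$

Lemma 3 gives

$$|\langle r_n,\xi\rangle|\le\gamma\Big([v]_n+m_1^{-1/2}\|\xi\|_{\nabla^2\phi(x_n)}\Big).\tag{13}$$

By Lemma 1, $-q(y_n)$ is a subgradient at $\lambda_n$ of the $\sigma_2$-strongly convex function $g(\lambda)\triangleq\sum_k\pi_kg^{(k)}(\lambda^{(k)})$.

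We first show that a slowly moving iterate is accurate.

**Lemma 4.** *If $V_n\le N^{-2}$, then $\|z_n\|\le3$ and, for every $\lambda\ge0$,*

$$\mathcal L(x_n,\lambda)\le\mathcal L(x_n,y_n,\lambda)-\frac{\sigma_2}2\|\lambda-\lambda_n\|^2\le\eta^*+\frac{\mu_n}2\big(7+\|\lambda\|^2-\|z_n\|^2\big).\tag{14}$$

*Proof.* The first inequality is the subgradient inequality for the strongly convex function $g$. Denote the middle expression of (14) by $\Lambda$. Let $z'=(x^*,\lambda)$, $d=z_n-z'$ and $d_x=x_n-x^*$. We pair (12) with $d$ and estimate each term.

Direct expansion gives

$$\langle F_n,d\rangle=\mathcal L(x_n,y_n,\lambda)-\mathcal L(x^*,y_n,\lambda_n)+\tfrac12\|d_x\|^2_{\mathscr P_0}.$$

By Lemma 1 and weak duality, $\mathcal L(x^*,y_n,\lambda_n)=\mathcal L(x^*,\lambda_n)\le\eta^*$. Therefore

$$\langle\tau_nF_n+z_n,d\rangle\ge\tau_n(\Lambda-\eta^*)+\tfrac12[d]_n^2+\tfrac12\|z_n\|^2-\tfrac12\|z'\|^2.$$

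For the barrier term, let $\phi_i=-\ln(-p_i)$ and

$$\beta_i\triangleq\frac{-p_i(x^*)+\frac12\|d_x\|^2_{\mathscr P_i}}{-p_i(x_n)}\ge0,\qquad\beta\triangleq\frac1{m_1}\sum_i\beta_i.$$

Since $p_i$ is quadratic,

$$\mathcal D\phi_i(x_n)[d_x]=\beta_i-1,\qquad\mathcal D^2\phi_i(x_n)[d_x]\le(\beta_i-1)^2+2\beta_i=\beta_i^2+1.$$

The multiplier part of $\langle\nabla\Phi(z_n),d\rangle$ is at least $-1$, because $\lambda\ge0$. Using (13), we obtain

$$\langle\nabla\Phi(z_n),d\rangle\ge\beta-2,\qquad|\langle r_n,d_x\rangle|\le\gamma\big([d]_n+\sqrt{m_1}\,\beta+1\big).$$

The hypothesis gives $N|\langle S_nv_n,d\rangle|\le[d]_n$. Since $\gamma\sqrt{m_1}\le1$, the terms in $\beta$ can be dropped, and

$$\tau_n(\Lambda-\eta^*)+\tfrac12\|z_n\|^2\le\tfrac12\|z'\|^2+2+\gamma+(1+\gamma)[d]_n-\tfrac12[d]_n^2\le\tfrac12\|z'\|^2+3.$$

As $\|z'\|^2\le1+\|\lambda\|^2$, this proves (14). Taking $\lambda=\lambda^*$ and using Assumption 2 gives $\|z_n\|^2\le8$. $\square$

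The next lemma is the main estimate. For $n\ge1$, define

$$\Gamma_n\triangleq\langle\nabla\Phi(z_n)-\nabla\Phi(z_{n-1}),v_n\rangle\ge0,\qquad E_n\triangleq[v_n]_n^2+\Gamma_n+N\|v_n-v_{n-1}\|^2_{S_n}.$$

**Lemma 5.** *For every outer iteration $n\ge1$,*

$$E_n+NV_n\le NV_{n-1}+N^{-2}.\tag{15}$$

*Consequently $V_n\le N^{-2}$, $E_n\le2/N$ and $E_1+\dots+E_n\le n/N^2$.*

*Proof.* We use induction, starting from $V_0=0$. Assume $V_{n-1}\le N^{-2}$. Then $\|z_{n-1}\|\le3$ by Lemma 4.

From (12), subtract $(1+\gamma)$ times the same equation at $n-1$. Since $\tau_n=(1+\gamma)\tau_{n-1}$ and $(1+\gamma)S_{n-1}=S_n+\gamma I$, we get

$$\begin{aligned}&\tau_n(F_n-F_{n-1})+\nabla\Phi(z_n)-\nabla\Phi(z_{n-1})+v_n+NS_n(v_n-v_{n-1})\\&\qquad=\gamma\nabla\Phi(z_{n-1})+\gamma z_{n-1}+\gamma Nv_{n-1}+\big(r_n-(1+\gamma)r_{n-1},\,0\big).\end{aligned}\tag{16}$$

Pair this with $v_n$. The terms containing $\mathcal T$ cancel. By strong monotonicity of $\partial g$, the left side is at least

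$$[v_n]_n^2+\Gamma_n+\frac N2\Big(V_n-\|v_{n-1}\|^2_{S_n}+\|v_n-v_{n-1}\|^2_{S_n}\Big).\tag{17}$$

For the right side we use $ct\le t^2/8+2c^2$ and

$$ct\le\frac18\,\frac{t^2}{1+t}+4c^2\qquad\Big(t\ge0,\ 0\le c\le\frac1{16}\Big).\tag{18}$$

For $t\le1$, (18) follows from $ct\le t^2/16+4c^2$. For $t\ge1$, it follows from $t^2/(1+t)\ge t/2$.

The function $\Phi$ is a weighted sum of barriers of single constraints, with total weight $2$. Applying Lemma 7(i), (ii) and (18) to each of them gives

$$\gamma\langle\nabla\Phi(z_{n-1}),v_n\rangle\le\tfrac18\Gamma_n+8\gamma^2.$$

Since $\|z_{n-1}\|\le3$ and $N\|v_{n-1}\|\le1$,

$$\gamma\langle z_{n-1},v_n\rangle\le\tfrac18[v_n]_n^2+18\gamma^2,\qquad\gamma N\langle v_{n-1},v_n\rangle\le\tfrac18[v_n]_n^2+2\gamma^2.$$

Let $r$ be either $r_n$ or $(1+\gamma)r_{n-1}$, and put $c=(1+\gamma)\gamma$. By (13) and $[\cdot]_{n-1}\le[\cdot]_n$,

$$|\langle r,\xi_n\rangle|\le c\big([v_n]_n+t/\sqrt{m_1}\big),$$

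where $t$ is the $\nabla^2\phi$-norm of $\xi_n$ at $x_n$ or at $x_{n-1}$, respectively. In both cases Lemma 7(ii) gives $t^2/(1+t)\le m_1\Gamma_n$. We may apply (18) with the constant $c\sqrt{m_1}\le1/16$. Since $6c^2\le7\gamma^2$, this yields

$$|\langle r,\xi_n\rangle|\le\tfrac18\big([v_n]_n^2+\Gamma_n\big)+7\gamma^2.\tag{19}$$

Altogether, the right side of (16) paired with $v_n$ is at most $\frac12([v_n]_n^2+\Gamma_n)+42\gamma^2$. Compare this with (17) and use $S_n\preceq(1+\gamma)S_{n-1}$:

$$E_n+NV_n\le N(1+\gamma)V_{n-1}+84\gamma^2\le NV_{n-1}+\frac\gamma N+84\gamma^2\le NV_{n-1}+N^{-2}.$$

This is (15). Since $E_n\ge V_n$, we have $(N+1)V_n\le(N+1)N^{-2}$, which closes the induction. The bound $E_n\le2/N$ follows from (15), and summing (15) gives the last claim. $\square$

The cost of an outer iteration is at most linear in $E_n$, so the bound on the sum is enough.

**Lemma 6.** *Outer iteration $n$ uses $\mathcal O\big((1+N^2E_n)\ln(2N)\big)$ Newton iterations.*

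*Proof.* Adding a constant to $\eta_n$ does not affect the algorithm, so assume $\min\eta_n=0$. Then every $\chi_{n,\theta}$ is nonnegative, and (11) gives

$$\chi_{n,2\theta}\le2\chi_{n,\theta}\qquad(\theta\le1/2).\tag{20}$$

By Theorem 1 and Lemma 7(iii), each Newton step in line 2 decreases $\chi_{n,\theta}$ by at least $N^{-2}/38$. It therefore suffices to bound the value at which each loop starts.

*The loops after the first.* We compare with the point $x_n$ that the iteration eventually produces. Lemma 7(iv) gives $\eta_n(x_n)\le N^{-2}/16$. By convexity,

$$\mathcal B_n(x_n)\le\langle\nabla f_n(x_n)-\nabla f_n(x_{n-1}),\xi_n\rangle\le[v_n]_n^2+\Gamma_n.$$

Also $\mathcal U_n(x_n)\le\frac N2\|v_n-v_{n-1}\|^2_{S_n}$. Hence, for every $\theta$,

$$\min\chi_{n,\theta}\le\chi_{n,\theta}(x_n)\le E_n+N^{-2}/16.$$

The loop for $\theta$ ends within $N^{-2}/16$ of this minimum. By (20), the loop for $2\theta$ starts at a value of at most $2E_n+N^{-2}/4$. It therefore takes $\mathcal O(1+N^2E_n)$ steps.

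*The first loop.* Here $\theta\le N^{-4}$ and $\omega(\theta)\le1/N$, and the loop starts at $x_{n-1}$. We have $\mathcal B_n(x_{n-1})=0$ and $\mathcal U_n(x_{n-1})\le\frac N2(1+\gamma)V_{n-1}\le1/N$. By convexity, Lemma 2, (19) and Lemma 5,

$$\begin{aligned}\eta_n(x_{n-1})&\le\eta_n(x_n)+\langle\nabla\eta_n(x_n)-\nabla\eta_n(x_{n-1}),\xi_n\rangle-\langle r_n,\xi_n\rangle\\&\le\tfrac1{16}+\big(E_n+(N+N^3)V_n\big)+\big(\tfrac18E_n+7\gamma^2\big)\le5N.\end{aligned}$$

Thus $\chi_{n,\theta}(x_{n-1})\le6N^{-2}$, and this loop takes $\mathcal O(1)$ steps.

Line 2 has $\ell+1=\mathcal O(\ln(2N))$ loops. In line 3 the decrement starts at no more than $1/4$ and at least halves at each step, by Lemma 7(iii). That line takes $\mathcal O(\ln(2N))$ steps. $\square$

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1 and 2 and the bounds (3) hold, and let $0<\epsilon\le\mu_0$. If $x_0\in\mathcal F_1$ and $\Delta_0(x_0)\le\gamma$, then Algorithm 1 returns an $\epsilon$-solution after*

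$$\mathcal O\Big(N\ln(2N)\,\ln\frac{6\mu_0}\epsilon\Big)$$

*Newton iterations, where*

$$N=\sqrt{m_1}+3\left(\frac{m_2G^2}{(\sigma_1+\epsilon/R^2)(\sigma_2+\epsilon/D^2)}\right)^{1/4}.$$

*If the algorithm is run with $\sigma_2=0$, its last second-stage solution $y_n$ satisfies (5).*

*Proof.* By (6), the algorithm stops at an index $n=\mathcal O(N\ln(6\mu_0/\epsilon))$. By Lemmas 5 and 6, the number of Newton iterations is

$$\mathcal O\Big(\ln(2N)\sum_{i=1}^n(1+N^2E_i)\Big)=\mathcal O\big(n\ln(2N)\big).$$

Let $C\triangleq\{\lambda\ge0:\|\lambda\|\le2\}$. The left side of (5) equals $\max_{\lambda\in C}\mathcal L(x,y,\lambda)$. The set $C$ is compact and convex, and $\mathcal L$ is continuous, convex in $y$ and affine in $\lambda$. The minimax theorem [19], together with Lemmas 4 and 5, gives

$$\inf_y\max_{\lambda\in C}\mathcal L(x_n,y,\lambda)=\sup_{\lambda\in C}\mathcal L(x_n,\lambda)\le\eta^*+\tfrac{11}2\mu_n<\eta^*+\epsilon.\tag{21}$$

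So $x_n$ is an $\epsilon$-solution. If $\sigma_2=0$, the second inequality of (14) gives (5) directly with $y=y_n$. $\square$

In the following consequences, $\tilde{\mathcal O}$ hides the two logarithmic factors of Theorem 2.

**Corollary 1.** *Under the hypotheses of Theorem 2, the number of Newton iterations is:*

*(i) $\tilde{\mathcal O}\big(\sqrt{m_1}+m_2^{1/4}(GRD/\epsilon)^{1/2}\big)$ in all cases;*

*(ii) $\tilde{\mathcal O}\big(\sqrt{m_1}+(m_2G^2D^2/(\sigma_1\epsilon))^{1/4}\big)$ if $\sigma_1>0$;*

*(iii) $\tilde{\mathcal O}\big(\sqrt{m_1}+(Km_2)^{1/4}\big)$ if $\epsilon\ge GRD/\sqrt K$, or if $\sigma_1>0$ and $\epsilon\ge G^2D^2/(\sigma_1K)$.*

*Proof.* By (4), $\kappa$ is at most $(GRD/\epsilon)^2$, $G^2D^2/(\sigma_1\epsilon)$ and $K$, respectively. $\square$

The accuracy $GRD/\sqrt K$ is the natural one for sampled scenarios. It is the order of the worst-case error in minimizing a $GD$-Lipschitz convex expectation over a ball of radius $R$ from $K$ independent samples [11].

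The next corollary concerns the quadratic programming recourse studied in [4, 10].

**Corollary 2.** *Under the hypotheses of Theorem 2, suppose that $\sigma_1>0$ and that there are $M,\nu>0$ such that, for all $k$,*

$$\mathscr Q_j^{(k)}=0\ \ (j\ge1),\qquad\|\mathscr Q_0^{(k)}\|\le M,\qquad\big(\langle w_i^{(k)},w_j^{(k)}\rangle\big)_{i,j=1}^{m_2}\succeq\nu I.$$

*Then $\sigma_2=\nu/M$ is valid in (3). With this value, and with $D$ chosen so that also $D^2\ge2\epsilon/\sigma_2$, the output satisfies $\eta(x_n)\le\eta^*+\epsilon$, and*

$$N\le\sqrt{m_1}+3\Big(\frac{m_2G^2M}{\sigma_1\nu}\Big)^{1/4}.$$

*This bound on $N$ contains neither $K$ nor $\epsilon$.*

*Proof.* The conjugate of the $M$-smooth function $q_0^{(k)}$ is $(1/M)$-strongly convex. Up to a linear term, $g^{(k)}$ is this conjugate evaluated at $-\sum_j\lambda_j^{(k)}w_j^{(k)}$. So $g^{(k)}$ is $(\nu/M)$-strongly convex, and (4) gives the bound on $N$.

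The vectors $w_j^{(k)}$ are linearly independent, so (2) is strictly feasible for every $u$. Hence $\eta(x)=\sup_{\lambda\ge0}\mathcal L(x,\lambda)$. In normalized units we have $\sigma_2\ge2\epsilon$.

Suppose that $\mathcal L(x_n,\lambda)>\eta^*+\epsilon$ for some $\lambda\ge0$. By (21), $\lambda\notin C$, so $t\triangleq\|\lambda-\lambda^*\|>1$. The point $\lambda'=\lambda^*+(\lambda-\lambda^*)/t$ lies in $C$. Strong concavity gives

$$\mathcal L(x_n,\lambda')\ge\eta^*+\frac\epsilon t+\frac{\sigma_2}2(t-1)\ge\eta^*+\epsilon,$$

which contradicts (21). $\square$

**Table 1. Newton iterations up to logarithmic factors. Accuracy in the last column is in the sense of Definition 1.**

| Regime | Short-step method of [15] | Algorithm 1 |
|---|---|---|
| General | $\sqrt{m_1+Km_2}$ | $\sqrt{m_1}+m_2^{1/4}(GRD/\epsilon)^{1/2}$ |
| $\sigma_1>0$ | $\sqrt{m_1+Km_2}$ | $\sqrt{m_1}+(m_2G^2D^2/(\sigma_1\epsilon))^{1/4}$ |
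| $\sigma_1,\sigma_2>0$ | $\sqrt{m_1+Km_2}$ | $\sqrt{m_1}+(m_2G^2/(\sigma_1\sigma_2))^{1/4}$ |
| $\epsilon=GRD/\sqrt K$ | $\sqrt{m_1+Km_2}$ | $\sqrt{m_1}+(Km_2)^{1/4}$ |

## 8. Illustrative examples

**Simple recourse.** Let $\|t^{(k)}\|\le G$, and consider

$$\min_{\|x\|\le R}\ \sum_{k=1}^K\pi_k\max\{0,\langle t^{(k)},x\rangle-h^{(k)}\}.$$

This is also the problem of minimizing an average hinge loss. It has the form (1) with $p_0=0$, $m_1=1$, $m_2=2$ and $\mathcal T^{(k)}x=(\langle t^{(k)},x\rangle,0)$. The second stage minimizes a scalar $y$ subject to $y\ge u_1-h^{(k)}$ and $y\ge u_2$.

Assumption 1 holds with the multiplier $(\frac12,\frac12)$. Assumption 2 follows from weak compactness of the ball and the minimax theorem. The recourse functions are $1$-Lipschitz, so $D=1$. With $\bar x=0$, Lemma 8 gives the starting point $x_0=0$.

By Theorem 2 and Remark 1, for $\epsilon\le GR/2$ the algorithm finds a feasible $\epsilon$-optimal point in

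$$\mathcal O\Big(\sqrt{GR/\epsilon}\ \ln^2(GR/\epsilon)\Big)$$

Newton iterations, for any $K$ and in any dimension. Each problem (7) has three scalar variables. Each Newton operator has the form $cI+\sum_kc_k\,t^{(k)}\otimes t^{(k)}$ plus a rank-one term. Smoothing followed by ball acceleration [3] uses about $(GR/\epsilon)^{2/3}$ systems of this kind.

**Stochastic control.** In the model of [15, Section 8], the spaces $\mathbf G$ and $\mathbf G^{(k)}$ consist of state–control pairs of linear differential equations on $[0,T]$. The quadratic forms are integrals with continuous positive definite weight matrices. Thus $\mathscr P_0$ and every $\mathscr Q_0^{(k)}$ are coercive, so Assumption 1 holds and we may take $\sigma_1>0$. If the problem is strictly feasible, Assumption 2 holds as well.

Corollary 1(ii) then gives an $\epsilon$-solution in

$$\tilde{\mathcal O}\Big(\sqrt{m_1}+\big(m_2G^2D^2/(\sigma_1\epsilon)\big)^{1/4}\Big)$$

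Newton iterations. The first-stage regularization only adds a multiple of the identity to the weight matrices. Each Newton system is therefore still a linear-quadratic control problem with a finite-rank correction, as in [5, 15].

## 9. Conclusion

We added proximal terms in the first-stage variable and in the second-stage multipliers to barrier decomposition for SQCCQP. Under Assumptions 1 and 2, and with accuracy measured by an exact penalty, this replaces the term $\sqrt{Km_2}$ in the iteration bound by $(m_2\kappa)^{1/4}$, at the price of one more logarithmic factor. The resulting rate is $\epsilon^{-1/2}$ in general and $\epsilon^{-1/4}$ for a strongly convex first-stage cost. It is logarithmic for the quadratic programs of Corollary 2. We do not prove that the exponent $1/4$ is optimal. When $\kappa>K^2m_2$, the bound of [15] remains the smaller one.

## Appendix A. Technical lemmas

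The first lemma collects standard facts; see [14, Chapter 2] and [13, Chapter 5]. Their proofs do not depend on the dimension, except that in (iv) weak compactness of a bounded level set replaces compactness. See [5, 17] for the infinite-dimensional theory.

**Lemma 7.**

*(i) If $p$ is a continuous convex quadratic, then $\varphi=-\ln(-p)$ is strongly $1$-self-concordant on $\{p<0\}$, and $|\mathcal D\varphi(x)[\xi]|\le\|\xi\|_{\nabla^2\varphi(x)}$. Strong $1$-self-concordance is preserved by sums and by adding continuous convex quadratics.*

*(ii) If $f$ is strongly $1$-self-concordant and $t=\|x'-x\|_{\nabla^2f(x)}$, then*

$$\langle\nabla f(x')-\nabla f(x),x'-x\rangle\ge\frac{t^2}{1+t}.$$

*In (iii) and (iv), let $f$ be strongly $\alpha$-self-concordant with a coercive Hessian at every point, and let $\delta=\delta(x;f)$.*

*(iii) The point $x^+$ lies in the domain, $f(x)-f(x^+)\ge\alpha(\delta-\ln(1+\delta))$, and $\delta(x^+;f)\le2\delta^2$.*

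*(iv) If $\delta\le1/4$, then $f$ attains its minimum and $f(x)-\min f\le\alpha\delta^2$. In particular, by (iii), $f$ attains its minimum whenever it is bounded below.*

The second lemma supplies a starting point. We state it in the original units.

**Lemma 8.** *Under Assumptions 1 and 2 and (3), let $x_0$ minimize $\phi(x)/m_1+\|x-\bar x\|^2/(2R^2)$ over $\mathcal F_1$, and let*

$$\mu_0=\max\big\{\epsilon,\ 40N\big(R\|\nabla p_0(x_0)\|+3GRD\big)\big\}.$$

*Then $\Delta_0(x_0)\le\gamma/2$. By continuity, every point sufficiently close to $x_0$ is also a valid starting point.*

*Proof.* The minimizer exists by Lemma 7(iv). In normalized units it satisfies $\nabla\phi(x_0)/m_1+x_0=0$. The computation of $\beta_i$ in Lemma 4 gives $\langle\nabla\phi(x_0),x_0-x^*\rangle\ge-m_1$. Hence $\langle x_0,x_0-x^*\rangle\le1$. It follows that $\|x_0-x^*\|^2\le1+\|x_0-x^*\|$, so $\|x_0-x^*\|\le2$.

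Let $t=\|\lambda_0-\lambda^*\|$. The subgradient inequality for $g$ and Assumption 2 give

$$\langle-q(y_0)-\mathcal Tx^*,\lambda_0-\lambda^*\rangle\ge\mathcal L(x^*,\lambda^*)-\mathcal L(x^*,\lambda_0)\ge0.$$

Pairing (9) for $n=0$ with $\lambda_0-\lambda^*$ therefore gives $\langle\lambda_0,\lambda_0-\lambda^*\rangle\le1+2\tau_0Gt$. Since $\tau_0G\le1/4$, we obtain $t^2\le1+\frac32t$. Thus $t\le2$ and $\|\lambda_0\|\le3$. Finally,

$$\Delta_0(x_0)\le\|\nabla\eta_0(x_0)\|=\tau_0\|\nabla p_0(x_0)+\mathcal T^\dagger\lambda_0\|\le\tau_0\big(\|\nabla p_0(x_0)\|+3G\big)\le\frac\gamma2.\qquad\square$$
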